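\documentclass[preprint,1p]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theo}{Theorem}
\newtheorem{lemme}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\begin{frontmatter}
\title{On the optimal trade-off between the number of equations and the size of the coefficients in constraint aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how large the coefficients must be when a feasible system $Ax=b$, $x\in\Z^n_+$, of $m$ equations is aggregated into $k$ equations with the same solutions. For every $A$, $b$ and $k$, the answer is $(d_k\cdots d_{m-1})^{1/k}$ up to a factor independent of $b$, where the $d_i$ are read from the ranges of the variables in the linear relaxation. An aggregation attaining this value can be built in polynomial time. The value is finite exactly when $k$ is at least the minimum size found by Poirion, Vu and Liberti, so the formula contains their theorem. Our approximation ratio is $n^{O(m/k)}\Delta^{m/k+3}$, where $\Delta$ is the largest subdeterminant of $A$, and the exponent of $\Delta$ cannot be brought below $m/k-2$ unless $\mathrm{P}=\mathrm{NP}$.
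\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $A\in\Z^{m\times n}$ have rank $m\ge2$ and let $b\in\Z^m$. For $T\in\Q^{k\times m}$, we compare the systems
\[
(F)=\left\{\begin{array}{l}Ax=b\\ x\in\Z^n_+\end{array}\right.
\qquad\text{and}\qquad
(F_T)=\left\{\begin{array}{l}TAx=Tb\\ x\in\Z^n_+.\end{array}\right.
\]
Following \cite{PVL}, we call $T$ a \emph{strong aggregation matrix} of \emph{size} $k$ if the two systems have the same solutions. After scaling, $TA$ is integral, and the largest absolute value of its entries is the \emph{height} of $(F_T)$. We write $\mu_k$ for the least height of a strong aggregated system of size $k$, with $\mu_k=\infty$ if there is none.

For example, take the system
\[
x_1-x_2=0,\qquad x_3=99,\qquad x_4=99,\qquad x\in\Z^4_+ .
\]
Its last two equations can be replaced by $100x_3+101x_4=19899$, which gives size two and height $101$. The system
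\[
-10x_1+10x_2+x_4=99,\qquad x_1-x_2+10x_3+10x_4=1980
\]
is also a strong aggregation, since the first equation plus ten times the second is again $100x_3+101x_4=19899$. Its height is only $10$.

In \cite{Bradley}, Bradley shows that one equation suffices when the variables are bounded. In \cite{Rosenberg}, Rosenberg shows that $r+1$ equations suffice in general, where $r$ is the dimension of the lineality subspace of the cone generated by $A$. In \cite{Kannan}, Kannan gives a polynomial algorithm for non-negative matrices. In \cite[Theorem~1]{PVL}, Poirion, Vu and Liberti construct an aggregation of size $r+1$ in polynomial time for any $A$, and prove that this size is minimum (when $(F)$ is feasible and $r<m$). The first row of their matrix has $m$ pairwise coprime denominators of order $\|b\|$. For fixed $A$, the resulting bound on the height is $O(\|b\|^m)$, whatever the value of $r$.

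The coefficients of a \emph{single} aggregated equation have been studied at length. Constructions are given in \cite{GW,Anthonisse,KZ,BM} and, with additional variables, in \cite{JPT}. Lower bounds on the multipliers are due to Veselov and Shevchenko \cite{VS,Veselov85}, and Veselov \cite{Veselov08} bounds the right-hand side from below. We know of no matching bounds for several aggregated equations, and in particular none for the minimum size $r+1$ when $r>0$.

In this paper we determine $\mu_k$ for every size $k$, every matrix $A$ and every feasible $b$, up to a factor independent of $b$. Give the $j$th column of $A$ the weight $1+\sup\{x_j\mid Ax=b,\ x\in\R^n_+\}$, and let $d_1\ge\dots\ge d_m$ be the weights of a basis chosen greedily, heaviest columns first. Let $\Delta$ be the largest absolute value of a minor of $A$. Theorem~\ref{th:main} states that
\begin{equation}\label{eq:intro}
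\frac{(d_k\cdots d_{m-1})^{1/k}}{m\,(2mn\Delta)^{m/k-1}}
\ \le\ \mu_k\ \le\
(3m)^{8m/k}\Delta^4\,(d_k\cdots d_{m-1})^{1/k},
\end{equation}
and that the upper bound, when finite, is attained in deterministic polynomial time. Exactly $r$ of the $d_i$ are infinite, so the theorem of \cite{PVL} is the part of this statement that decides whether $\mu_k$ is finite. At the minimum size $r+1$, the height drops from $O(\|b\|^m)$ to
\[
O\big(\|b\|^{\frac{m}{r+1}-1}\big),
\]
and this exponent is the best possible for \emph{each} matrix $A$. A gap of order $\Delta^{m/k}$ between the two sides of \eqref{eq:intro} cannot be avoided by any polynomial construction unless $\mathrm{P}=\mathrm{NP}$: Theorem~\ref{th:hard} shows that our exponent of $\Delta$ is within $5$ of the optimal one.

As in \cite{PVL}, we perturb a supporting hyperplane of the cone by fractions with coprime denominators. Here the hyperplane, the coordinates and the denominators are all adapted to the weights. We then split the resulting equation into its $k$ digits in a large base. Such a splitting is standard when new carry variables are allowed \cite{JR,KPW}. An aggregation has no new variables, so we let $k-1$ of the original linear forms act as carries, as $x_1-x_2$ does in the example.

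Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:upper} the construction and the main theorem. Section~\ref{sec:hard} proves the hardness result. In Section~\ref{sec:weak} we turn to infeasible systems, for which $r+1$ need not be minimum, and show that $1+\min(r,\log_2\Delta)$ equations suffice.

\section{Notation}\label{sec:notation}

The $j$th column of $A$ is $A_j$, the $j$th unit vector is $e_j$, and $p_i$ is the $i$th prime. We use the crude bound $p_m\le2m^2$. For a matrix or vector $M$, $|M|$ is the largest absolute value of an entry, and $\lfloor M\rfloor$ is taken entrywise. Thus
\[
\mu_k=\min\big\{|TA|\ \big|\ T\in\Q^{k\times m}\text{ is strong for }(F),\ TA\in\Z^{k\times n}\big\}.
\]
The number $\Delta$ bounds the minors of $A$ of all orders. None of our algorithms needs to know it. Linear programs, and Hermite and Smith normal forms with their unimodular transformations, are computable in polynomial time \cite{Schrijver,KB}.

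We put $\cC(A)=A\R^n_+$, $\cL(A)=A\Z^n$ and $\cL^+(A)=A\Z^n_+$. The lineality subspace is $R=\cC(A)\cap(-\cC(A))$, and $r=\dim R$. Let $P=\{x\in\R^n_+\mid Ax=b\}$. If $P$ is empty, Farkas' lemma gives a row $t$ with $tA\ge0>tb$, which is a strong aggregation matrix of size one. We therefore assume that $P\neq\emptyset$.

\begin{defi}
The \emph{weight} of $A_j$ is $w_j=1+\sup\{x_j\mid x\in P\}\in[1,\infty]$. For $1\le i\le m$, let $d_i$ be the largest $t\in[1,\infty]$ such that the columns of weight at least $t$ have rank at least $i$. For $1\le k\le m$, let
\[
\Pi_k=d_kd_{k+1}\cdots d_{m-1},\qquad\text{with }\Pi_m=1 .
\]
\end{defi}

We set $1/\infty=0$. The $i$th largest weight in any basis of columns is at most $d_i$, and the greedy algorithm finds a basis with equality for all $i$. A finite supremum is attained at a vertex of $P$, so by Cramer's rule
\begin{equation}\label{eq:cramer}
w_j<\infty\quad\Longrightarrow\quad w_j\le1+\Delta\|b\|_1 .
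\end{equation}
We have $w_j=\infty$ if and only if some $x\ge0$ satisfies $Ax=0$ and $x_j>0$, that is, if and only if $A_j\in R$. Since $R$ is a face of $\cC(A)$, it is spanned by these columns. Hence $d_i=\infty$ exactly for $i\le r$, and
\begin{equation}\label{eq:finite}
\Pi_k<\infty\quad\Longleftrightarrow\quad k\ge\min(r+1,m).
\end{equation}

\section{A lower bound on the height}\label{sec:lower}

We first bound the height in terms of one integer solution. The exchange argument is the one used for a single equation in \cite[Theorem~3]{Veselov08}. To obtain the right exponent, we apply it modulo a column and count points near the boundary of a cube.

\begin{lemme}\label{lem:count}
Let $z$ be a solution of $(F)$. Assume that $A_1,\dots,A_m$ are linearly independent and that $z_1\ge\dots\ge z_{m-1}$. If $T$ is a strong aggregation matrix of size $k<m$ with $TA$ integral, then
\[
(m\,|TA|)^k\ge\prod_{i=k}^{m-1}(1+z_i).
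\]
\end{lemme}
\begin{proof}
Let $H=|TA|$ and $v_i=TA_i\in\Z^k$. We have $v_m\ne0$, since otherwise $z+e_m$ would solve $(F_T)$ but not $(F)$. In particular $H\ge1$. Let $X$ be the set of $s\in\Z^n$ with $0\le s_i\le\min(z_i,z_k)$ for $i<m$ and $s_i=0$ for $i\ge m$. It has $(1+z_k)^{k-1}\prod_{i=k}^{m-1}(1+z_i)$ elements.

\medskip\noindent\textbf{Claim:} The points $TAs$, $s\in X$, are distinct modulo $\Z v_m$.

Suppose that $TAs-TAs'=tv_m$ with $t\in\Z$. Exchanging $s$ and $s'$ if necessary, we have $t\ge0$. Then $z-s+s'+te_m$ is non-negative and solves $(F_T)$, so it solves $(F)$. The independence of $A_1,\dots,A_m$ gives $s=s'$, which proves the claim.

\medskip
Each coordinate of $TAs$ varies by at most $(m-1)Hz_k$ on $X$. So all these points lie in a cube $Y\subset\Z^k$ with $\ell=mH(1+z_k)$ integer points per side. Starting from $TAs$, add $v_m$ repeatedly and stop at the last point that lies in $Y$. By the claim, this maps $X$ injectively into $\{c\in Y\mid c+v_m\notin Y\}$. This set has at most $\|v_m\|_1\ell^{k-1}\le kH\ell^{k-1}$ elements. Dividing by $(1+z_k)^{k-1}$, we get $\prod_{i=k}^{m-1}(1+z_i)\le km^{k-1}H^k\le(mH)^k$.
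\end{proof}

To find a solution with large coordinates, we use the proximity argument of Cook, Gerards, Schrijver and Tardos \cite{CGST}.

\begin{lemme}\label{lem:prox}
If $(F)$ is feasible and $\bar x\in P$, then $(F)$ has a solution $z$ with $|z-\bar x|\le n\Delta$.
\end{lemme}
\begin{proof}
Let $z^0$ solve $(F)$. The intersection of $\ker A$ with a closed orthant containing $\bar x-z^0$ is a pointed cone. By Cramer's rule, its extreme rays are generated by integer vectors $c$ with $|c|\le\Delta$. By Carath\'eodory's theorem, $\bar x-z^0=\sum_l\lambda_lc^l$ with at most $n$ such vectors and $\lambda_l\ge0$. Let $z=z^0+\sum_l\lfloor\lambda_l\rfloor c^l$. Each $z_j$ lies between $z^0_j$ and $\bar x_j$, so $z$ solves $(F)$, and $|z-\bar x|\le n\Delta$.
\end{proof}

\begin{prop}\label{prop:lower}
Let $(F)$ be feasible and $1\le k\le m$. Let $K=2m$ if $d_{m-1}\ge2mn\Delta$, and $K=2mn\Delta$ otherwise. Then
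\[
\mu_k\ge\frac{\Pi_k^{1/k}}{m\,K^{m/k-1}} .
\]
In particular, there is no strong aggregation matrix of size $k$ if $\Pi_k=\infty$.
\end{prop}
\begin{proof}
Let $T$ be strong, of size $k$, with $TA$ integral. Since $TA\ne0$, the case $k=m$ is trivial, so let $k<m$. Number the columns so that $A_1,\dots,A_m$ is a basis with $w_i=d_i$. Fix a finite $\tau\ge2mn\Delta$ and put $d_i'=\min(d_i,\tau)$.

For each $i\le m$, choose a point of $P$ with $x_i\ge d'_i-1$, and let $\bar x$ be the average of these $m$ points. Lemma~\ref{lem:prox} gives a solution $z$ with
\[
d'_i\le1+m\bar x_i\le m(1+z_i)+mn\Delta\qquad(1\le i\le m).
\]
Hence $d'_i\le2mn\Delta(1+z_i)$, and $d_i'\le2m(1+z_i)$ whenever $d_i'\ge2mn\Delta$. In both cases of the statement, $1+z_i\ge d'_i/K$ for all $i<m$. As the $d'_i$ are non-increasing, these inequalities remain true after we sort $z_1,\dots,z_{m-1}$ in non-increasing order. Lemma~\ref{lem:count} now gives $(m|TA|)^k\ge\prod_{i=k}^{m-1}(d_i'/K)$, and we let $\tau$ tend to infinity.
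\end{proof}

\section{Strong aggregation with small coefficients}\label{sec:upper}

Until Theorem~\ref{th:main}, we fix $k$ with $r<k\le m$, and we do not assume that $(F)$ is feasible. We first build one equation of height about $\Pi_k$. We then split it into $k$ equations of height about $\Pi_k^{1/k}$.

\subsection{The first equation}

We begin with a system of coordinates suited to the weights. The proof is the usual determinant-doubling exchange, as used for barycentric spanners in \cite{AK}.

\begin{lemme}\label{lem:basis}
In polynomial time, we can renumber the columns so that $B=(A_1,\dots,A_m)$ is invertible, $A_1,\dots,A_r$ span $R$, $w_1\ge\dots\ge w_m$, and
\[
|(B^{-1}A_j)_i|\le2w_i/w_j\qquad(r<i\le m,\ 1\le j\le n).
\]
\end{lemme}
\begin{proof}
Start from a basis containing $r$ columns that span $R$. These columns are never removed, and the other columns of the basis have finite weight. If $w_j=\infty$, then $A_j\in R$ and both sides of the inequality vanish. If the inequality fails for some $i$ and some $j$ of finite weight, replace $A_i$ by $A_j$ in the basis. This multiplies $|\det B|\prod_{r<i\le m}w_i$ by more than $2$. By \eqref{eq:cramer}, this quantity stays between $1$ and $\Delta(1+\Delta\|b\|_1)^m$, so the number of exchanges is polynomial. At the end, sort the basis by weight.
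\end{proof}

We keep this numbering, and note that $w_i\le d_i$ for $i\le m$. Let $\delta=|\det B|$. For $y\in\R^m$, define
\[
\xi(y)=B^{-1}y,\qquad \nu(y)=\max_{r<i\le m}\frac{|\xi_i(y)|}{w_i}.
\]
Then $\nu$ is a seminorm and $\nu(A_j)\le2/w_j$ for all $j$. By Cramer's rule,
\begin{equation}\label{eq:xi}
|\xi(y)|\le\Delta/\delta\qquad\text{if $y$ is a unit vector or a column of $A$.}
\end{equation}
Next we choose the hyperplane to be perturbed.

\begin{lemme}\label{lem:h}
In polynomial time, we can compute a rational row vector $h$ and an integer $\kappa$ with $1\le\kappa\le2m\Delta$ such that
\begin{enumerate}[(a)]
\item $1/w_j\le hA_j\le\kappa/w_j$ for all $j$;
\item $\nu(y)\le2hy+4m$ for all $y\in-b+\cC(A)$.
\end{enumerate}
\end{lemme}
\begin{proof}
Consider the dual pair of linear programs
\[
\max\Big\{\sum_jx_j/w_j\ \Big|\ x\in P\Big\}=\min\{hb\mid hA_j\ge1/w_j\text{ for all }j\}.
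\]
Each term $x_j/w_j$ is less than $1$ on $P$, and a vertex of $P$ has at most $m$ non-zero coordinates. So the common value is at most $m$. Since $A$ has rank $m$, the minimum is attained at a vertex $h$, which we compute.

For $x\in P$ we have $(hA_j)x_j\le hAx=hb\le m$. Hence $hA_j=0$ if $w_j=\infty$, and $hA_j\le m/(w_j-1)\le2m/w_j$ if $2\le w_j<\infty$. Now let $w_j<2$. As $h$ is a vertex, there are $m$ independent columns $A_l$ with $hA_l=1/w_l\le1$. The column $A_j$ is a combination of them with coefficients of absolute value at most $\Delta$, so $hA_j\le m\Delta\le2m\Delta/w_j$. This proves (a), with $\kappa=\lceil\max\{w_j\,hA_j\mid w_j<\infty\}\rceil$.

Since $\nu(A_j)\le2/w_j\le2hA_j$, we have $\nu(c)\le2hc$ for all $c\in\cC(A)$, including $c=b$. For $y=c-b$ this gives $\nu(y)\le2hc+2hb=2hy+4hb\le2hy+4m$.
\end{proof}

We now perturb $h$ on $A_k,\dots,A_m$ and replace it by zero on $A_1,\dots,A_{k-1}$. The rounding is done one coordinate at a time in a triangular basis, as in Babai's nearest plane method \cite{Babai}.

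\begin{lemme}\label{lem:g}
In polynomial time, we can compute a non-zero integer row vector $g$ and a positive integer $Q$ such that
\begin{enumerate}[(a)]
\item $gA_i=0$ for $i<k$, and $|gA_i/Q-hA_i|\le1/(8mw_i)$ for $k\le i\le m$;
\item if $y\in\Z^m$, $gy=0$ and $\nu(y)\le8m$, then $\xi_k(y)=\dots=\xi_m(y)=0$;
\item $|g|$ and $|gA|$ are at most $G:=4m^2(3m)^{3m}\Delta^2\,\Pi_k$.
\end{enumerate}
\end{lemme}
\begin{proof}
Compute a unimodular matrix $U$ such that $UB$ is upper triangular with positive diagonal $\delta_1,\dots,\delta_m$. Its rows $f_1,\dots,f_m$ satisfy $f_iA_l=0$ for $l<i$ and $f_iA_i=\delta_i$, and $\prod_i\delta_i=\delta$. For $k\le i\le m$, let $q_i$ be the least power of $p_i$ that exceeds $8m\delta_iw_i$. The $q_i$ are pairwise coprime, and
\begin{equation}\label{eq:q}
8m\delta_iw_i<q_i\le16m^3\delta_iw_i .
\end{equation}
We take
\[
Q=\prod_{i=k}^mq_i,\qquad g=\sum_{i=k}^mc_i\frac{Q}{q_i}f_i ,
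\]
with integers $c_k,\dots,c_m$ chosen in this order, as follows. For $k\le i\le m$,
\[
\frac{gA_i}{Q}=\sum_{l=k}^{i-1}\frac{c_l}{q_l}f_lA_i+c_i\frac{\delta_i}{q_i}.
\]
Let $\theta$ be the rational value of $c_i$ for which this equals $hA_i$. One of $\lfloor\theta\rfloor$ and $\lfloor\theta\rfloor+1$ is not divisible by $p_i$, and we take it as $c_i$. The error is at most $\delta_i/q_i<1/(8mw_i)$. Triangularity gives $gA_i=0$ for $i<k$, so (a) holds. Also $g\neq0$, because the $c_i$ are non-zero.

Let $y$ be as in (b). Since $c_iQ/q_i$ is coprime to $q_i$, reducing $gy=0$ modulo $q_i$ shows that $q_i$ divides $f_iy$, for every $i\ge k$. Suppose that (b) fails, and let $i\ge k$ be the largest index with $\xi_i(y)\ne0$. Then $f_iy=\delta_i\xi_i(y)$ is a non-zero multiple of $q_i$. By \eqref{eq:q}, $|\xi_i(y)|>8mw_i$, which contradicts $\nu(y)\le8m$.

By (a) and Lemma~\ref{lem:h}, $|gA_i|\le Q(\kappa+1)/w_m\le4m\Delta Q/w_m$ for all $i\le m$. By \eqref{eq:q} and $w_i\le d_i$, we have $Q/w_m\le(3m)^{3m}\delta\,\Pi_k$. If $y$ is a unit vector or a column of $A$, then \eqref{eq:xi} gives
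\[
|gy|\le\sum_{i=1}^m|gA_i|\,|\xi_i(y)|\le m\cdot\frac{4m\Delta Q}{w_m}\cdot\frac{\Delta}{\delta}\le G,
\]
which is (c). Finally, the numbers $c_iQ/q_i$ are entries of $gU^{-1}$, so all the numbers computed have polynomial length.
\end{proof}

\subsection{From one equation to $k$ equations}

The equation given by $g$ says nothing about the coordinates $\xi_1,\dots,\xi_{k-1}$. We use these coordinates as carries. Let $\sigma$ be the sum of the absolute values of the entries of $B$, and put
\[
N=\big\lceil|g|^{1/k}\big\rceil,\qquad\lambda=8m\kappa\sigma\le16m^4\Delta^2 .
\]
For $1\le i<k$, let $E_i$ be the $i$th row of the integer matrix $\delta B^{-1}$, so that $E_iy=\delta\xi_i(y)$. Define the integer rows
\[
g^{(0)}=g,\qquad g^{(i)}=\lfloor g/N^i\rfloor+\lambda E_i\quad(1\le i<k),\qquad g^{(k)}=0,
\]
and the matrix
\begin{equation}\label{eq:T}
T=\begin{pmatrix}g^{(0)}-Ng^{(1)}\\ \vdots\\ g^{(k-1)}-Ng^{(k)}\end{pmatrix}\in\Z^{k\times m}.
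\end{equation}
This matrix is computed in polynomial time. For $k=1$ it is $g$ itself.

\begin{prop}\label{prop:upper}
The matrix $T$ of \eqref{eq:T} is a strong aggregation matrix for $(F)$, and both $|T|$ and $|TA|$ are at most $(3m)^{8m/k}\Delta^4\,\Pi_k^{1/k}$.
\end{prop}
\begin{proof}
Let $x$ solve $(F_T)$, and put $y=Ax-b\in\Z^m$ and $\xi=\xi(y)$. Reading $Ty=0$ from the last row to the first, we get $g^{(i)}y=0$ for all $i$. In particular $gy=0$.

\medskip\noindent\textbf{Claim 1:} $|\xi_i|\le|\xi|/(8m\kappa)$ for all $i<k$.

From $g^{(i)}y=gy=0$ we obtain $\lambda\delta\xi_i=(g/N^i-\lfloor g/N^i\rfloor)\,y$. The row on the right has entries in $[0,1)$. Hence $\lambda|\xi_i|\le\|y\|_1=\|B\xi\|_1\le\sigma|\xi|$, which proves the claim.

\medskip\noindent\textbf{Claim 2:} $|hy|\le\nu(y)/4$.

By Claim~1, $|\xi|=|\xi_l|$ for some $l\ge k$, so $|\xi|\le w_l\nu(y)\le w_k\nu(y)$. Since $gy=0$ and $gA_i=0$ for $i<k$,
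\[
hy=\sum_{i<k}(hA_i)\,\xi_i+\sum_{i=k}^m\Big(hA_i-\frac{gA_i}{Q}\Big)\xi_i .
\]
For $i<k$ we have $0\le hA_i\le\kappa/w_i\le\kappa/w_k$ and $|\xi_i|\le w_k\nu(y)/(8m\kappa)$. For $i\ge k$ we use Lemma~\ref{lem:g}(a) and $|\xi_i|\le w_i\nu(y)$. Each of the $m$ terms is therefore at most $\nu(y)/(8m)$ in absolute value, which proves the claim.

\medskip
Claim~2 and Lemma~\ref{lem:h}(b) give $\nu(y)\le\nu(y)/2+4m$, that is, $\nu(y)\le8m$. By Lemma~\ref{lem:g}(b), $\xi_k=\dots=\xi_m=0$, and then $\xi=0$ by Claim~1. So $Ax=b$, and $T$ is strong.

It remains to bound the entries. For $k=1$, Lemma~\ref{lem:g}(c) suffices. Let $k\ge2$ and put $E_0=E_k=0$. The $i$th row of $T$ is $D_i+\lambda(E_{i-1}-NE_i)$, where
\[
D_i=\lfloor g/N^{i-1}\rfloor-N\lfloor g/N^i\rfloor\quad(i<k),\qquad D_k=\lfloor g/N^{k-1}\rfloor .
\]
The entries of $D_i$ lie in $[0,N-1]$ for $i<k$, and those of $D_k$ lie in $[-N,N]$ because $|g|\le N^k$. By \eqref{eq:xi}, $|E_i|$ and $|E_iA|$ are at most $\Delta$. Hence $|T|$ and $|TA|$ are at most
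\[
m\Delta N+2\lambda\Delta N\le3\lambda\Delta N\le48m^4\Delta^3N .
\]
As $k\ge2$, we have $N\le2G^{1/k}\le4m\Delta(3m)^{3m/k}\Pi_k^{1/k}$. The bound follows from $192m^5\le(3m)^{5m/k}$.
\end{proof}

We can now state the main result.

\begin{theo}\label{th:main}
Let $(F)$ be feasible and $1\le k\le m$. A strong aggregation matrix of size $k$ exists if and only if $\Pi_k<\infty$, that is, $k\ge\min(r+1,m)$. In that case we can construct, in deterministic polynomial time, a strong aggregation matrix $T\in\Z^{k\times m}$ such that
\[
\frac{\Pi_k^{1/k}}{m\,(2mn\Delta)^{m/k-1}}\ \le\ \mu_k\ \le\ |TA|\ \le\ (3m)^{8m/k}\Delta^4\,\Pi_k^{1/k}.
\]
In particular,
\[
|TA|\le(3n)^{11m/k}\Delta^{m/k+3}\,\mu_k .
\]
If moreover $d_{m-1}\ge2mn\Delta$, then $|TA|\le(3m)^{10m/k}\Delta^4\,\mu_k$.
\end{theo}
\begin{proof}
The necessity of $\Pi_k<\infty$ and the lower bound are Proposition~\ref{prop:lower}, and the condition on $k$ is \eqref{eq:finite}. If $k>r$, we take the matrix of Proposition~\ref{prop:upper}. In the only other case, $k=r=m$, we take the identity matrix. By Proposition~\ref{prop:lower},
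\[
|TA|/\mu_k\le(3m)^{8m/k}\Delta^4\cdot mK^{m/k-1}.
\]
The two ratios follow on substituting $K\le2mn\Delta$ and $K=2m$ respectively, since $k\le m\le n$.
\end{proof}

The multipliers are optimal in the same sense. Indeed, $|T|$ obeys the same upper bound as $|TA|$, while every integer strong aggregation matrix $T'$ of size $k$ has $|T'|\ge\mu_k/(m\Delta)$. In terms of $\|b\|$ alone, we obtain the following exact exponent.

\begin{cor}\label{cor:exponent}
Fix any matrix $A$ and any $k$ with $r<k\le m$. As $t\to\infty$, the maximum of $\mu_k$ over all $b\in\cL^+(A)$ with $\|b\|_1\le t$ is $\Theta(t^{m/k-1})$.
\end{cor}
\begin{proof}
By \eqref{eq:cramer}, $\Pi_k\le(1+\Delta t)^{m-k}$, which gives the upper bound. The lower bound is trivial for $k=m$. For $k<m$, let all coordinates of $z$ equal $\lfloor t/(mn\Delta)\rfloor$, and apply Lemma~\ref{lem:count} with $b=Az$.
\end{proof}

\section{Hardness of approximation}\label{sec:hard}

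For fixed $m$ and $k$, the ratio in Theorem~\ref{th:main} is a polynomial in $n$ times $\Delta^{m/k+3}$. We now show that this exponent is optimal up to an additive constant, already for aggregations of minimum size. We use the NP-completeness of the integer knapsack problem \cite[Section~15.7]{PS}: given positive integers $\alpha_1,\dots,\alpha_s\le\beta$, decide whether $\sum_j\alpha_jy_j=\beta$ has a solution $y\in\Z^s_+$.

\begin{theo}\label{th:hard}
Fix positive integers $m,k,c$ and a real $\varepsilon$ with $0<\varepsilon\le m/k-2$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial algorithm finds, for every feasible system $(F)$ with $m$ equations and $r=k-1$, a strong aggregation matrix $T$ of size $k$ with $TA$ integral and
\[
|TA|\le c\,n^c\,\Delta^{m/k-2-\varepsilon}\,\mu_k .
\]
\end{theo}
\begin{proof}
Given a knapsack instance, let $n=m+k+s-1$ and $M=(6cm^2n^c\beta^m)^{\lceil1/\varepsilon\rceil}$. The length of $M$ is polynomial. Consider the following system in $n$ non-negative integer variables:
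\[
\left\{\begin{array}{ll}
x_i-x'_i+Mv=M&(1\le i<k)\\
x_i+Mv=M&(k\le i<m)\\
\sum_j\alpha_jy_j+\beta v=\beta .
\end{array}\right.
\]
It is feasible: take $v=1$ and all other variables zero. Its lineality subspace is spanned by $e_1,\dots,e_{k-1}$. Every column except that of $v$ is $\pm e_i$ with $i<m$, or $\alpha_je_m$. A non-zero minor uses at most one column of the last kind, so $\Delta\le\beta M$.

Assume first that the knapsack instance has a solution. Then the system has a solution with $v=0$ and $x_1=\dots=x_{m-1}=M$. Lemma~\ref{lem:count}, applied to the columns of $x_1,\dots,x_{m-1},y_1$, gives $\mu_k\ge M^{m/k-1}/m$.

Assume now that it has no solution. Let $q=\beta+1$ and $q'=1+qmM$, which are coprime, and put
\[
Y=\sum_{i=k}^{m-1}(x_i+Mv),\qquad Y'=\sum_j\alpha_jy_j+\beta v .
\]
Keep the first $k-1$ equations, and replace the others by
\[
qY+q'Y'=q(m-k)M+q'\beta .
\]
This equation implies $Y'\equiv\beta\pmod q$ and $Y\equiv(m-k)M\pmod{q'}$. Since $Y,Y'\ge0$, $\beta<q$ and $(m-k)M<q'$, we get $Y'\ge\beta$ and $Y\ge(m-k)M$. Both must then be equalities. As the knapsack instance has no solution, $Y'=\beta$ forces $v=1$ and $y=0$. Then $Y=(m-k)M$ forces $x_k=\dots=x_{m-1}=0$. So this aggregation is strong, and $\mu_k\le q(m-k)M+q'\beta\le5m\beta^2M$. The algorithm therefore returns a system of height at most
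\[
cn^c(\beta M)^{m/k-2-\varepsilon}\cdot5m\beta^2M\le5cmn^c\beta^mM^{m/k-1-\varepsilon}<M^{m/k-1}/m .
\]
Comparing $(m|TA|)^k$ with $M^{m-k}$ thus decides the knapsack instance in polynomial time.
\end{proof}

\section{Infeasible systems and weak aggregation}\label{sec:weak}

Proposition~\ref{prop:upper} applies to infeasible systems, but the lower bounds do not, and fewer than $r+1$ equations may be enough. Call $T$ a \emph{weak} aggregation matrix if $(F_T)$ is feasible exactly when $(F)$ is. For an infeasible system this is the same as being strong. Unlike in \cite[Section~5]{PVL}, we add no upper bounds on the variables.

Let $A^R$ consist of the columns of $A$ that lie in $R$. Let $\gamma\le r$ be the least number of generators of the finite group $(\cL(A)\cap R)/\cL(A^R)$. The order of this group is at most the index of $\cL(A^R)$ in $\Z^m\cap R$, which is the greatest common divisor of the $r\times r$ minors of $A^R$. Hence $2^\gamma\le\Delta$.

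\begin{prop}\label{prop:weak}
We can construct, in polynomial time, a weak aggregation matrix for $(F)$ of size at most $\gamma+1\le1+\min(r,\log_2\Delta)$. For every $\gamma\ge2$, there is a system for which size $\gamma+1$ is necessary.
\end{prop}
\begin{proof}
Using normal forms, compute a basis $V=(V_1,\dots,V_m)$ of $\cL(A)$ and positive integers $s_1\mid\dots\mid s_r$ such that $s_1V_1,\dots,s_rV_r$ is a basis of $\cL(A^R)$. Then $s_1=\dots=s_{r-\gamma}=1$. If $b\notin\cL(A)$, some row $t$ of $V^{-1}$ has $tA$ integral and $tb$ non-integral, and we return $t$. So assume that $b\in\cL(A)$.

If $A_j\in R$, there is $x\in\Z^n_+$ with $Ax=0$ and $x_j\ge1$, so $-A_j=A(x-e_j)\in\cL^+(A)$. Hence $\cL(A^R)\subseteq\cL^+(A)$. If $r=m$, it follows that $(F)$ is feasible, and any row will do. Otherwise let $W$ consist of the last $m-r+\gamma$ rows of $V^{-1}$. If $WAx=Wb$ with $x\in\Z^n_+$, then
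\[
b-Ax\in\Z V_1+\dots+\Z V_{r-\gamma}\subseteq\cL^+(A),
\]
so $(F)$ is feasible. Thus $W$ is a weak aggregation matrix, and we return it if it has $\gamma+1$ rows. If it has more, note that $WA$ and $Wb$ are integral and that $WA$ has full row rank. Since $\ker W\subseteq R$, the lineality subspace of $\cC(WA)$ is $WR$, of dimension $\gamma$. Proposition~\ref{prop:upper} gives a strong aggregation matrix $T'$ of size $\gamma+1$ for $(F_W)$, and we return $T'W$.

For the second statement, take in $\Z^\gamma\times\Z$ the columns $(\pm2e_i,0)$ for $1\le i\le\gamma$ and $(v,1)$ for $v\in\{0,1\}^\gamma\setminus\{0\}$, and let $b=(0,1)$. The group is $(\Z/2\Z)^\gamma$. A point $(v,t)$ with $t\ge0$ lies in $\cL^+(A)$ exactly when $v$ is, modulo $2$, a sum of $t$ non-zero elements of this group. So $(F)$ is infeasible.

If $T$ has at most $\gamma$ rows, its kernel contains a primitive integer vector $(v,t)$ with $t\ge0$. If $t=0$, then $v\not\equiv0\pmod2$, so $b+(v,0)\in\cL^+(A)$. If $t\ge1$, then $b+2(v,t)\in\cL^+(A)$, because for $\gamma\ge2$ zero is a sum of $2t+1$ non-zero elements. In both cases $(F_T)$ is feasible.
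\end{proof}

\begin{thebibliography}{99}

\bibitem{Anthonisse} J.~M. Anthonisse. A note on equivalent systems of linear Diophantine equations. \emph{Zeitschrift f\"ur Operations Research}, 17:167--177, 1973.

\bibitem{AK} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74:97--114, 2008.

\bibitem{BM} D.~A. Babaev and S.~S. Mardanov. Sequential and simultaneous aggregation of Diophantine equations. \emph{Diskretnaya Matematika}, 7(3):69--80, 1995.

\bibitem{Babai} L.~Babai. On Lov\'asz' lattice reduction and the nearest lattice point problem. \emph{Combinatorica}, 6:1--13, 1986.

\bibitem{Bradley} G.~H. Bradley. Transformation of integer programs to knapsack problems. \emph{Discrete Mathematics}, 1:29--45, 1971.

\bibitem{CGST} W.~Cook, A.~M.~H. Gerards, A.~Schrijver and \'E.~Tardos. Sensitivity theorems in integer linear programming. \emph{Mathematical Programming}, 34:251--264, 1986.

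\bibitem{GW} F.~Glover and R.~E. Woolsey. Aggregating diophantine equations. \emph{Zeitschrift f\"ur Operations Research}, 16:1--10, 1972.

\bibitem{JPT} K.~Jansen, L.~Pirotton and M.~Tutas. The support of bin packing is exponential. In \emph{ESA 2025}, LIPIcs 351, article 48, 2025.

\bibitem{JR} K.~Jansen and L.~Rohwedder. On integer programming, discrepancy, and convolution. arXiv:1803.04744.

\bibitem{Kannan} R.~Kannan. Polynomial-time aggregation of integer programming problems. \emph{Journal of the ACM}, 30:133--145, 1983.

\bibitem{KB} R.~Kannan and A.~Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. \emph{SIAM Journal on Computing}, 8:499--507, 1979.

\bibitem{KZ} K.~E. Kendall and S.~Zionts. Solving integer programming problems by aggregating constraints. \emph{Operations Research}, 25:346--351, 1977.

\bibitem{KPW} D.~Knop, M.~Pilipczuk and M.~Wrochna. Tight complexity lower bounds for integer linear programming with few constraints. arXiv:1811.01296.

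\bibitem{PS} C.~H. Papadimitriou and K.~Steiglitz. \emph{Combinatorial Optimization: Algorithms and Complexity}. Prentice-Hall, 1982.

\bibitem{PVL} P.-L. Poirion, K.~K. Vu and L.~Liberti. On an optimal constraint aggregation method for integer programming and on an expression for the number of integer points in a polytope. arXiv:1605.08742, 2016.

\bibitem{Rosenberg} I.~G. Rosenberg. Aggregation of equations in integer programming. \emph{Discrete Mathematics}, 10:325--341, 1974.

\bibitem{Schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1998.

\bibitem{Veselov85} S.~I. Veselov. Aggregation of linear integer equations. \emph{Cybernetics}, 21(4):485--489, 1985.

\bibitem{Veselov08} S.~I. Veselov. On reduction integer programs to knapsack problem. arXiv:0806.3853, 2008.

\bibitem{VS} S.~I. Veselov and V.~N. Shevchenko. Exponential growth of coefficients of aggregating equations. \emph{Cybernetics}, 14(4):563--565, 1978.

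\end{thebibliography}

\end{document}
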